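# Doubly Robust Difference-in-Differences from a Single Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the main results of Sant'Anna and Zhao (2020) on doubly robust difference-in-differences estimators. Their three estimands are written as one, and its bias is computed exactly under random sampling, conditional parallel trends and overlap, with stationarity in the case of repeated cross-sections. The bias formula gives double robustness at once. Applied at a nearby distribution, it gives the semiparametric efficiency bound, when finite, with no remainder to control. Its gradient is the effect of first-step estimation. Under the original regularity conditions, this yields doubly robust inference for the improved logit–linear estimators, and determines which of them attain the bound when the working models are correct. Panel and repeated cross-section data are covered by the same argument.

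## 1 Introduction

Difference-in-differences (DID) designs often rely on a parallel trends assumption that is credible only given covariates. The average treatment effect on the treated (ATT) can then be estimated by outcome regression (Heckman et al., 1997) or by propensity score weighting (Abadie, 2005). Sant'Anna and Zhao (2020), henceforth SZ, combine the two approaches. Their Theorem 1 says that the combination is doubly robust (DR): one correct working model is enough to recover the ATT. Their Proposition 1 gives the efficiency bounds. Their Theorems 2 and 3 show that, for suitably fitted logit and linear models, double robustness extends to inference, and they settle local efficiency.

In this paper, I prove all four results under SZ's assumptions. There are three simplifications.

First, there is only one estimand to study. A differenced panel is a cross-section with a single period, and SZ's first repeated cross-section estimand is their second with a particular choice of working model. One calculation gives the bias of all three. It replaces the original division into cases by sampling design and by which model is correct.

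Second, double robustness delivers the efficient influence function. To compare the ATT under two distributions, I take the propensity score from one and the outcome regressions from the other. Each distribution then has one correct model, so the comparison is exact. No regression function or propensity score is differentiated along a submodel, and no second-order term arises.

Third, the estimation effect is the gradient of the bias. The estimator is a sum of weighted averages, and one expansion serves for all of them. The first-order conditions of SZ's improved first steps say that this gradient is zero.

Besides elementary probability and calculus, the only external result used is the convolution theorem, which turns an efficient influence function into a lower bound.

**Related literature:** The estimators and results are due to SZ, who build on Robins et al. (1994) and Graham et al. (2012). The contribution here is the proof, and several of its ingredients are known. Biases of product form are studied by Robins et al. (2008) and Rotnitzky et al. (2021). Nie et al. (2026) give such an identity for panel DID with unnormalized weights, so the panel part of Theorem 1 below is a normalized version of a known calculation. The signed sum over group–period cells appears, for the second repeated cross-section estimand, in SZ's Appendix A and in Sant'Anna and Xu (2025).

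For the bounds, SZ follow the submodel calculations of Newey (1990) and Hahn (1998). Another route is a von Mises expansion with a second-order remainder; see Kennedy (2022), and Chen et al. (2026) for the general link between orthogonality and pathwise differentiability. The argument closest to mine is the proof of Proposition 1 in Rotnitzky et al. (2021). It starts from a known influence function and varies the nuisance functions one at a time.

Expressing an estimation effect as a population derivative is standard (Newey and McFadden, 1994). Choosing the first steps to make it vanish is the idea of Vermeulen and Vansteelandt (2015). With panel data, exact covariate balance offers a shortcut, because the improved estimator reduces to a weighting estimator (Słoczyński et al., 2025; Li and Matsushita, 2025). That reduction is not available for SZ's repeated cross-section estimators, whose weights balance the pooled sample rather than each period. The proof below needs balance only in the population.

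**Organization of the paper:** Section 2 presents the identity and the efficiency bound. Section 3 treats the improved estimators, and Section 4 concludes. Appendix A gives the regularity conditions and an expansion for generic first steps. All proofs are in Appendix B.

## 2 Difference-in-differences

### 2.1 Background

Let $D\in\{0,1\}$ indicate treatment between periods $0$ and $1$, and let $X$ be a covariate vector whose first entry is one. The potential outcomes $Y_t(d)$ are integrable. The realized outcomes are $Y_0=Y_0(0)$ and $Y_1=DY_1(1)+(1-D)Y_1(0)$. Write $p(X)=\mathbb P(D=1|X)$. The ATT is
$$\tau=\mathbb E[Y_1(1)-Y_1(0)\mid D=1].$$

**Assumption 1.** The data are $n$ iid copies of $W$, where either (a) $W=(Y_0,Y_1,D,X)$; or (b) $W=(Y,D,X,T)$, with $T\in\{0,1\}$ and $\lambda=\mathbb P(T=1)\in(0,1)$, and given $T=t$ the vector $(Y,D,X)$ has the law of $(Y_t,D,X)$.

**Assumption 2.** $\mathbb E[Y_1(0)-Y_0(0)|D=1,X]=\mathbb E[Y_1(0)-Y_0(0)|D=0,X]$ a.s.

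**Assumption 3.** There is $\varepsilon>0$ such that $\mathbb E[D]>\varepsilon$ and $p(X)\le1-\varepsilon$ a.s.

In the panel case (a), put
$$Y=Y_1-Y_0,\qquad T\equiv1.$$
In both designs, $T$ is then independent of $(D,X)$. From now on $t$ ranges over the support of $T$, and $\lambda_t=\mathbb P(T=t)$. The argument $X$ is usually suppressed.

Let $m_{d,t}=\mathbb E[Y|D=d,T=t,X]$. For any array $g_{d,t}$, write
$$g_{d,\Delta}=\sum_t(2t-1)g_{d,t},\qquad g_\Delta=g_{1,\Delta}-g_{0,\Delta}.$$
Thus $m_{d,\Delta}=\mathbb E[Y_1-Y_0|D=d,X]$ in both designs. A treated unit's effect equals $(Y_1-Y_0)-(Y_1(0)-Y_0(0))$, so Assumption 2 gives
$$\tau=\mathbb E[m_\Delta\mid D=1].\tag{2.1}$$

### 2.2 One doubly robust estimand

Let $\pi(X)$ and $\mu_{d,t}(X)$ be arbitrary working models for $p$ and $m_{d,t}$. With $r=\pi/(1-\pi)$, define the mean-one weights
$$w_1=\frac{D}{\mathbb E[D]},\qquad w_0=\frac{(1-D)r}{\mathbb E[(1-D)r]},\qquad w_{d,t}=w_d\,\frac{1\{T=t\}}{\lambda_t}.$$
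The estimand is
$$\tau^{dr}=\mathbb E[h],\qquad h=w_1\mu_\Delta+\sum_{d,t}(-1)^{d+t}w_{d,t}(Y-\mu_{d,t}).\tag{2.2}$$
It is understood throughout that the estimand is well defined, meaning that the weights exist and the summands of $h$ are integrable.

To recognize SZ's estimands, regroup the terms:
$$h=\sum_t(2t-1)\Big\{(w_{1,t}-w_{0,t})(Y-\mu_{0,t})+(w_1-w_{1,t})(\mu_{1,t}-\mu_{0,t})\Big\}.$$
This gives the following dictionary.

| SZ's estimand | Data | Models for the treated |
|---|---|---|
| $\tau^{dr,p}$ | panel | $\mu_{1,t}=\mu_{0,t}$ |
| $\tau_1^{dr,rc}$ | repeated cross-sections | $\mu_{1,t}=\mu_{0,t}$ |
| $\tau_2^{dr,rc}$ | repeated cross-sections | specified separately |

**Theorem 1.** *Under Assumptions 1–3, for either design,*
$$\tau^{dr}-\tau=\mathbb E\big[(w_1-w_0)(m_{0,\Delta}-\mu_{0,\Delta})\big].\tag{2.3}$$
*In particular, all three estimands equal $\tau$ if $\pi=p$ a.s. or $\mu_{0,\Delta}=m_{0,\Delta}$ a.s.*

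The second sentence is SZ's Theorem 1. The identity also explains its form. The models for the treated do not appear in (2.3), and those for the comparison group enter only through the trend $\mu_{0,\Delta}$.

### 2.3 Semiparametric efficiency bound

The model consists of all laws of $W$ compatible with Assumptions 1–3 for the given design. Let $P$ be the true law. SZ leave the regularity of submodels implicit. Here, a *path* is a family $P_\delta$ in the model with
$$dP_\delta/dP=1+\delta s_\delta,$$
where $s_\delta$ converges uniformly to a bounded score $s$ as $\delta\to0$. The proof shows that these scores are dense in the usual tangent space.

The *efficient influence function* is the element $\eta^e$ of that space for which $\partial_\delta\tau(P_\delta)|_{\delta=0}=\mathbb E[\eta^es]$ along every path. When it exists and the scores form a linear space, the limit law of any regular estimator is the convolution of $N(0,\mathbb E[(\eta^e)^2])$ with another law (van der Vaart, 1998, Theorem 25.20).

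**Proposition 1.** *Let Assumptions 1–3 hold. With the weights evaluated at $\pi=p$, suppose that*
$$V^e=\mathbb E\big[w_1^2(m_\Delta-\tau)^2\big]+\sum_{d,t}\mathbb E\big[w_{d,t}^2(Y-m_{d,t})^2\big]$$
*is finite. Then, for either design, the efficient influence function for the ATT is*
$$\eta^e=w_1(m_\Delta-\tau)+\sum_{d,t}(-1)^{d+t}w_{d,t}(Y-m_{d,t}),\tag{2.4}$$
*and the efficiency bound is $V^e$.*

At $\pi=p$ one has $w_0=(1-D)p/\{(1-p)\mathbb E[D]\}$. Substituting this gives SZ's formulas (2.11)–(2.14), and hence both parts of their Proposition 1.

## 3 Estimation and inference

Let the working models depend on a finite-dimensional parameter $\kappa=(\gamma,\beta)$, with estimator $\widehat\kappa$ and pseudo-true value $\kappa^*$. Write (2.2) as $h=\sum_j a_jf_j$, where $a_j$ is the weight in the $j$th summand and $f_j$ is the remaining factor, sign included. With $\mathbb E_n$ denoting a sample mean, define
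$$\widehat\tau=\sum_j\frac{\mathbb E_n[a_jf_j]}{\mathbb E_n[a_j]}\bigg|_{\widehat\kappa},\qquad
\eta=\sum_j a_j\big(f_j-\mathbb E[a_jf_j]\big)\bigg|_{\kappa^*}.\tag{3.1}$$
The three rows of the dictionary give SZ's three estimators.

Their *improved* estimators use
$$\pi=\frac{e^{X'\gamma}}{1+e^{X'\gamma}},\qquad \mu_{d,t}=X'\beta_{d,t}.$$
Here $\widehat\gamma$ maximizes $\mathbb E_n[DX'\gamma-(1-D)e^{X'\gamma}]$. The coefficient $\widehat\beta_{0,t}$ is fitted by least squares in the cell $\{D=0,T=t\}$, with weights $e^{X'\widehat\gamma}$. Separate models for the treated, when present, are fitted by ordinary least squares. The pseudo-true values therefore satisfy the first-order conditions
$$\mathbb E[DX]=\mathbb E[(1-D)e^{X'\gamma^*}X],\qquad
\mathbb E\big[w_{0,t}X(Y-X'\beta^*_{0,t})\big]=0.\tag{3.2}$$

**Theorem 2.** *Let $\widehat\tau$ be any of the three improved estimators, and let Assumptions 1–3 and Assumption A.1 in Appendix A hold. Evaluate the working models at $\kappa^*$, and put $V=\mathbb E[\eta^2]$.*

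*(a) As $n\to\infty$,*
$$\sqrt n(\widehat\tau-\tau^{dr})=\frac1{\sqrt n}\sum_{i=1}^n\eta(W_i)+o_p(1)\ \xrightarrow{d}\ N(0,V).$$
*If $\pi=p$ a.s. or $\mu_{0,\Delta}=m_{0,\Delta}$ a.s., then $\tau^{dr}=\tau$, and so $\widehat\tau\xrightarrow{p}\tau$.*

*(b) Suppose that $\pi=p$ and $\mu_{0,t}=m_{0,t}$ a.s. for every $t$. With panel data, $\eta=\eta^e$ and $V=V^e$. With repeated cross-sections,*
$$V-V^e=\frac{\lambda(1-\lambda)}{\mathbb E[D]}\,
\mathrm{Var}\left[\frac{m_{1,1}-\mu_{1,1}}{\lambda}+\frac{m_{1,0}-\mu_{1,0}}{1-\lambda}\ \middle|\ D=1\right],\tag{3.3}$$
*and $\eta=\eta^e$ a.s. if and only if this variance is zero.*

Theorem 2 contains SZ's Theorems 2 and 3. With repeated cross-sections, $\eta$ is their improved influence function. With panel data, (3.2) reduces it to their expression $(w_1-w_0)(Y-\mu_{0,\Delta})-w_1\tau^{dr}$. The formula for $\eta$ is the same whichever model is correct, which is double robustness for inference.

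By part (b), the second repeated cross-section estimator attains the bound when all its models are correct. For the first, $\mu_{1,t}=m_{0,t}$, and (3.3) is SZ's Corollary 2. Their statement that this estimator misses the bound is to be read, as in their discussion, as holding in general. Formula (3.3) identifies the exceptions, such as the case of a constant $X$.

## 4 Concluding remarks

Under the stated assumptions, the main properties of the DR DID estimators come from (2.3). The vanishing of either factor gives identification. Using the identity at a neighboring distribution gives the efficient influence function. Differentiating it gives the equations that first-step estimators should solve to have no first-order effect. The sampling design enters the identity only through the independence of $T$ and $(D,X)$.

## Appendix A: Generic first-step estimators

The propensity score model has parameter $\gamma$, and each separately specified $\mu_{d,t}$ has its own parameter $\beta_{d,t}$. A dot denotes a derivative in the parameters.

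**Assumption A.1.** For some closed ball $K$ centered at $\kappa^*$:

(i) almost surely, the working models are continuously differentiable on $K$ and $0<\pi\le1-\varepsilon$ there;

(ii) $\widehat\kappa-\kappa^*=O_p(n^{-1/2})$;

(iii) $\mathbb E[h(\kappa^*)^2]<\infty$ and $\mathbb E[\sup_K\|\dot h\|]<\infty$.

These conditions are implied by SZ's Assumptions A.1–A.2, which also require second derivatives and an asymptotically linear $\widehat\kappa$.

**Theorem A.1.** *Let Assumptions 1–3 and A.1 hold. Suppose that $\pi$ is the logit model of Section 3, or that $\mathbb E[\sup_K\|\dot\pi\|]<\infty$. Then, for each row of the dictionary,*
$$\widehat\tau-\tau^{dr}(\kappa^*)=\mathbb E_n[\eta]+\nabla\tau^{dr}(\kappa^*)'(\widehat\kappa-\kappa^*)+o_p(n^{-1/2}),\tag{A.1}$$
*where $\mathbb E[\eta]=0$, $\mathbb E[\eta^2]<\infty$, and*
$$\nabla_\beta\tau^{dr}=-\mathbb E[(w_1-w_0)\dot\mu_{0,\Delta}],\qquad
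\nabla_\gamma\tau^{dr}=-\mathbb E[\dot w_0(m_{0,\Delta}-\mu_{0,\Delta})].\tag{A.2}$$

**Remark 1.** If $\widehat\kappa$ has influence function $l$, then $\widehat\tau$ has influence function $\eta+l'\nabla\tau^{dr}(\kappa^*)$. The gradient vanishes when both $\pi$ and $\mu_{0,\Delta}$ are correct, and the proof of Theorem 2(b) uses no functional forms. This gives the conclusions of SZ's appendix theorems on generic first steps, under the added condition on $\dot\pi$ for non-logit models. SZ do not list that condition; it justifies differentiating the normalizing constant of $w_0$ under the expectation. Theorem 2 needs no such addition.

## Appendix B: Proofs of the main results

**Proof of Theorem 1.** In the $(d,t)$ summand of (2.2), conditioning on $(D,T,X)$ replaces $Y$ by $m_{d,t}$. Averaging over $T$, which is independent of $(D,X)$, then replaces $w_{d,t}$ by $w_d$. Hence
$$\tau^{dr}=\mathbb E\big[w_1\mu_\Delta+w_1(m_{1,\Delta}-\mu_{1,\Delta})-w_0(m_{0,\Delta}-\mu_{0,\Delta})\big].$$
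Subtracting $\tau=\mathbb E[w_1m_\Delta]$ gives (2.3). If $\mu_{0,\Delta}=m_{0,\Delta}$, the second factor in (2.3) is zero. If $\pi=p$, then $\mathbb E[(1-D)r|X]=p=\mathbb E[D|X]$, so the first factor has mean zero given $X$. ∎

**Proof of Proposition 1.** *The derivative.* Take a path $P_\delta$. Let $\eta_\delta$ be (2.4) with the weights computed under $P_\delta$ from its own propensity score, but with $m_{d,t}$ and $\tau$ still those of $P$.

Under $P_\delta$ the propensity score is correct, so Theorem 1 gives $\mathbb E_\delta[\eta_\delta]=\tau(P_\delta)-\tau$. Under $P$ the regressions are correct, so $\mathbb E[\eta_\delta]=0$. Indeed, the first summand is a constant multiple of $D(m_\Delta-\tau)$, and the others have mean zero given $(D,T,X)$. Therefore, exactly,
$$\frac{\tau(P_\delta)-\tau}{\delta}=\mathbb E[\eta_\delta s_\delta].$$
Since $dP_\delta/dP=1+O(\delta)$ uniformly, the odds of treatment and all normalizing constants change by uniform factors $1+O(\delta)$. So do the weights. Thus $\eta_\delta\to\eta^e$ in $L^1(P)$, and the right side tends to $\mathbb E[\eta^es]$.

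*The tangent space.* Assumption 2 does not restrict the law of $W$, since it can always be met by setting $Y_1(0)=Y_0+m_{0,\Delta}$ for treated units. Apart from overlap and integrability, a law in the model thus has three free factors: the law of $(D,X)$, the law of $T$, and the conditional law of the observed outcomes. Scores of regular submodels accordingly have the form
$$s_1(D,X)+s_2(T)+s_3(W),\qquad \mathbb E[s_1]=\mathbb E[s_2]=\mathbb E[s_3|D,T,X]=0.$$
Every such sum with bounded terms is the score of the path $dP_\delta/dP=\prod_{k=1}^3(1+\delta s_k)$. These sums form a linear space. By truncation and recentering, they are dense among the square-integrable sums of the same form.

The function $\eta^e$ has this form, with $s_1=w_1(m_\Delta-\tau)$ and $s_2=0$. It is therefore the efficient influence function. Its residual summands have disjoint supports and are orthogonal to $s_1$, so its variance is $V^e$. ∎

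**Proof of Theorem A.1.** Call $g(W;\kappa)$ *smooth* if it is integrable at $\kappa^*$, is a.s. continuously differentiable on $K$, and satisfies $\mathbb E[\sup_K\|\dot g\|]<\infty$. For smooth $g$, dominated convergence gives $\mathbb E[\sup_{\|\kappa-\kappa^*\|\le\delta}\|\dot g(\kappa)-\dot g(\kappa^*)\|]\to0$ as $\delta\to0$. The mean value theorem and the law of large numbers then yield
$$\mathbb E_n[g(\widehat\kappa)]=\mathbb E_n[g(\kappa^*)]+\mathbb E[\dot g(\kappa^*)]'(\widehat\kappa-\kappa^*)+o_p(n^{-1/2}).\tag{B.1}$$
As checked below, each $a_j$ is bounded and smooth, and each $a_jf_j$ is smooth.

Let $R_j=\mathbb E[a_jf_j]$ at $\kappa^*$, and let $g_j=a_j(f_j-R_j)$. Then
$$\widehat\tau-\tau^{dr}(\kappa^*)=\sum_j\frac{\mathbb E_n[g_j(\widehat\kappa)]}{\mathbb E_n[a_j(\widehat\kappa)]}.$$
By (B.1), each numerator is $o_p(1)$ and each denominator is $1+O_p(n^{-1/2})$. Dropping the denominators therefore costs $o_p(n^{-1/2})$. Now apply (B.1) to $g=\sum_jg_j$. Here $g(\kappa^*)=\eta$, and $\mathbb E[g(\kappa)]=\tau^{dr}(\kappa)-\tau^{dr}(\kappa^*)$ because the weights have mean one for every $\kappa$. This proves (A.1) and $\mathbb E[\eta]=0$.

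Since $\eta-h(\kappa^*)$ is bounded, $\eta$ is square-integrable. Differentiating (2.3) gives (A.2). This can be done under the expectation because the two averaging steps that led to (2.3) preserve domination of the derivatives.

*Smoothness.* For the logit model, $e^{X'\gamma}\le1/\varepsilon$ on a ball of some radius $2\rho$ about $\gamma^*$. Evaluating this bound at $\gamma+\rho X/\|X\|$ shows that, on the ball of radius $\rho$,
$$\rho\|\dot\pi\|\le\rho\|X\|e^{X'\gamma}\le e^{X'\gamma+\rho\|X\|}\le1/\varepsilon.$$
After shrinking $K$, we thus have $\mathbb E[\sup_K\|\dot\pi\|]<\infty$ under either hypothesis. Together with Assumption A.1(i), this makes the weights bounded and smooth.

The summands with $d=0$ are the restrictions of $h$ to the cells $\{D=0,T=t\}$, so they are smooth by Assumption A.1(iii). If $\mu_{1,t}=\mu_{0,t}$, the first summand is zero and the same reasoning covers $d=1$. In the remaining row of the dictionary,
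$$\partial h/\partial\beta_{d,t}=(-1)^{d+t}(w_1-w_{d,t})\dot\mu_{d,t},$$
and $|w_1-w_{d,t}|$ is bounded away from zero on $\{D=1\}$. Hence $\mathbb E[D\sup_K\|\dot\mu_{d,t}\|]<\infty$, which makes the summands supported on $\{D=1\}$ smooth. ∎

**Proof of Theorem 2.** (a) Divide each side of the first equation in (3.2) by its first coordinate. In the second equation, condition on $(D,T,X)$, average over $T$, and take the signed sum over $t$. This gives
$$\mathbb E[(w_1-w_0)X]=0,\qquad \mathbb E[w_0X(m_{0,\Delta}-\mu_{0,\Delta})]=0.$$
The nonzero blocks of $\dot\mu_{0,\Delta}$ are $\pm X$, and $\dot w_0=w_0(X-\mathbb E[w_0X])$. Since $X$ contains a constant, both gradients in (A.2) vanish. The claims follow from (A.1), the central limit theorem and Theorem 1.

(b) If also $\mu_{1,t}=m_{1,t}$ for every $t$, the definition of $\eta$ in (3.1) is exactly (2.4). In general, let $u_t$ be $m_{1,t}-\mu_{1,t}$ minus its mean given $D=1$. Since $\mu_{1,t}$ enters only the first summand and the $(1,t)$ summand,
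$$\eta-\eta^e=\sum_t(2t-1)(w_{1,t}-w_1)u_t.$$
With panel data, $w_{1,1}=w_1$ and this is zero. With repeated cross-sections, it equals
$$\xi=w_1(T-\lambda)\Big(\frac{u_1}{\lambda}+\frac{u_0}{1-\lambda}\Big).$$
Now $\mathbb E[\xi|D,X]=0$, while $\mathbb E[\eta^e|D,T,X]$ does not depend on $T$. Thus $\xi=\mathbb E[\eta|D,T,X]-\mathbb E[\eta|D,X]$, which is an orthogonal projection of $\eta$. It follows that $V-V^e=\mathbb E[\xi^2]$. By the independence of $T$ and $(D,X)$, this is (3.3), and it vanishes exactly when $\eta=\eta^e$ a.s. ∎
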